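\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\title{A short proof of the asymptotic normality of Maurer's universal statistical test and its variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The randomness tests of Maurer, of Coron, and of Yamamoto and Liu compute their p-values from normal distributions.
Hikima, Iwasaki and Umeno justified this practice by a central limit theorem.
We give a short proof of their theorem which treats the three tests at once, with an initial segment of any length.
One explicit identity writes the centered sum of scores as a martingale with bounded increments plus two boundary terms, and a Taylor expansion then gives the normal limit.
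The proof uses neither the joint distribution of the distances between blocks nor a truncation of the scores, and it quotes no central limit theorem.
It also shows that the limiting variance is positive and gives a formula for it.
\end{abstract}

\section{Introduction}
A random number generator for cryptography is normally examined by statistical tests before it is put to use.
Each test computes a statistic from the output and compares it with a reference distribution.
The resulting p-value is meaningful only if the statistic of a truly random sequence follows that distribution, at least approximately.

Our subject is Maurer's universal statistical test \cite{Maurer}, a member of the test suite NIST SP800-22 \cite{NIST}, together with its refinements by Coron \cite{Coron} and by Yamamoto and Liu \cite{YL}.
Their statistics are averages of dependent and unbounded terms, so the classical central limit theorem does not apply to them directly.
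Coron and Naccache computed the variance of Maurer's statistic \cite{CN}.
Johnson proved a normal limit for a related statistic when the block length grows and the number of terms is small compared with the number of block values \cite{Johnson}.
For a fixed block length and a long sequence, which is the situation of the tests, asymptotic normality was established by Hikima, Iwasaki and Umeno \cite[Theorems 4.1 and 4.2]{HIU}.

The proof in Ref.~\cite{HIU} is the only earlier one for these tests that we know of.
It starts from the joint distribution of two distances between equal blocks, which has five cases.
In the course of nine lemmas it truncates the terms, applies the theorem of Hoeffding and Robbins on $m$-dependent variables \cite{HR}, and removes the truncation by covariance estimates and a double limit.
A further covariance estimate handles the finite initial segment.
One could instead verify the hypotheses of a general limit theorem for dependent variables \cite{Ibragimov,MW}, but this only moves the approximation argument into the quoted theorem.

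We replace the approximation by an identity.
The technique of splitting a stationary sum into a martingale and a telescoping part is due to Gordin \cite{Gordin} and, for Markov chains, to Gordin and Lif\v{s}ic \cite{GL}.
Our contribution is the observation that for these tests the splitting can be written down for each block value separately, from the geometric distribution alone, and that the martingale has \emph{bounded} increments.
The classical characteristic function argument for martingales (see Brown \cite{Brown}) then takes only a few lines, which we give in full.
The only limit theorems we quote are L\'evy's continuity theorem and Slutsky's lemma.

Section 2 recalls the three tests and puts them in a common form.
Section 3 proves the identity and reads off the variance.
Section 4 proves the normal limit, first for an infinite initial segment and then for a finite one.
Section 5 concludes.
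The whole proof consists of sections 3.1, 3.2 and 4.

\section{The three tests}
\subsection{Maurer's test and Coron's test}
A binary sequence is cut into $Q+K$ blocks of $L$ bits, which we number $b_{1-Q},\dots,b_K$.
The blocks $b_1,\dots,b_K$ are tested, and the $Q$ earlier ones form the initial segment.
For $n\geq1$, let $A_n^{(Q)}$ be the distance from $b_n$ back to the latest earlier block with the same value.
If there is none, let $A_n^{(Q)}=Q+n$.
The test statistic is
\begin{align}
f=\frac1K\sum_{n=1}^K g\bigl(A_n^{(Q)}\bigr),
\end{align}
where the score function is $g(i)=\log_2 i$ in Maurer's test and $g(i)=\frac{1}{\ln2}\sum_{j=1}^{i-1}\frac1j$ in Coron's test.
Under the null hypothesis, the bits are independent and equal one with probability $p=1/2$.

\subsection{Yamamoto and Liu's test}
This test keeps each ``1'' with probability $\alpha\in(0,1]$ and otherwise changes it to ``0'', independently for all bits.
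It then computes Coron's statistic.
Under the null hypothesis, the modified bits are independent with $p=\alpha/2$.

\subsection{A common setting}
Let $B$ be a finite set with at least two elements, and let $\{b_n\}_{n\in\mathbb Z}$ be independent random elements of $B$ with $\Pr[b_n=b]=w_b>0$.
We write $q_b=1-w_b$.
Let $g$ be a real function on $\mathbb N=\{1,2,\dots\}$ whose increments are bounded:
\begin{align}
\Delta(i):=g(i+1)-g(i),\qquad |\Delta(i)|\leq\Lambda\quad(i\in\mathbb N).\label{eq:lip}
\end{align}
These are our only standing assumptions.
We put $A_n=\min\{m\geq1\mid b_{n-m}=b_n\}$, so that $A_n^{(Q)}=\min\{A_n,Q+n\}$, and
\begin{align}
X_n=g(A_n),\qquad X_n^{(Q)}=g\bigl(A_n^{(Q)}\bigr).
\end{align}
The stationary sequence $\{X_n\}$ describes the case $Q=\infty$.
We write $\F_n$ for the $\sigma$-field generated by $\{b_m\}_{m\leq n}$, and $\|Y\|$ for $\E[Y^2]^{1/2}$.

\section{Derivation of the variance}
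\subsection{A decomposition of $X_n$}
We follow each value $b\in B$ separately.
Its \emph{age} at time $n$ is
\begin{align}
T_n(b)=\min\{m\geq1\mid b_{n-m}=b\},\qquad \Pr[T_n(b)=t]=w_bq_b^{t-1}.\label{eq:age}
\end{align}
The ages at time $n$ are $\F_{n-1}$-measurable, hence independent of $b_n$, and $A_n=T_n(b_n)$.
The next age $T_{n+1}(b)$ is $1$ if $b_n=b$, and $T_n(b)+1$ otherwise.

When $b$ has age $t$, the expected score of its next occurrence is
\begin{align}
u_b(t):=\sum_{j=0}^\infty w_bq_b^j\,g(t+j)=w_b\,g(t)+q_b\,u_b(t+1).\label{eq:u}
\end{align}
By (\ref{eq:lip}), $g$ and $u_b$ grow at most linearly.
Thus $X_n$ and
\begin{align}
U_n:=\sum_{b\in B}u_b(T_n(b))
\end{align}
are square integrable.
Their distributions do not depend on $n$, and $\mu:=\E[X_n]=\sum_b w_bu_b(1)$.

The idea is to add $U_n$, the expected score still to come from the $|B|$ unfinished gaps, to the score already collected.
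If $b$ occurs at age $t$, it earns $g(t)$ and its prospect becomes $u_b(1)$ instead of $u_b(t+1)$.
The gain from this occurrence is
\begin{align}
h_b(t):=g(t)+u_b(1)-u_b(t+1)=u_b(1)-\sum_{k=0}^\infty q_b^k\,\Delta(t+k).\label{eq:h}
\end{align}
The second form follows from $g(t+1+j)-g(t)=\sum_{k=0}^j\Delta(t+k)$ and $\sum_{j\geq k}w_bq_b^j=q_b^k$.
With $I_n(b)$ denoting the indicator of $b_n=b$, we define
\begin{align}
D_n:=\sum_{b\in B}\bigl(I_n(b)-w_b\bigr)\,h_b(T_n(b)).\label{eq:D}
\end{align}

\begin{lem}\label{lem:key}
We have $\E[D_n\mid\F_{n-1}]=0$, $|D_n|\leq C$ for a constant $C$, and
\begin{align}
X_n-\mu=D_n+U_n-U_{n+1}.\label{eq:key}
\end{align}
\end{lem}
\begin{proof}
The first claim holds because $\E[I_n(b)\mid\F_{n-1}]=w_b$.
The second holds because $|h_b(t)|\leq|u_b(1)|+\Lambda/w_b$ by (\ref{eq:h}).
For the third, fix $b$ and let $t=T_n(b)$.
The rule for the next age and the recursion (\ref{eq:u}) give, respectively,
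\begin{align*}
I_n(b)\,g(t)+u_b(T_{n+1}(b))&=u_b(t+1)+I_n(b)\,h_b(t),\\
w_b\,u_b(1)+u_b(t)&=u_b(t+1)+w_b\,h_b(t).
\end{align*}
Subtracting and summing over $b$, we get $X_n+U_{n+1}-\mu-U_n=D_n$.
\end{proof}

\subsection{The limiting variance}
Let $S_K=\sum_{n=1}^K(X_n-\mu)$, $M_K=\sum_{n=1}^KD_n$ and $\tau=\E[D_1^2]$.
Summing (\ref{eq:key}), we obtain
\begin{align}
\|S_K-M_K\|=\|U_1-U_{K+1}\|\leq2\|U_1\|.\label{eq:close}
\end{align}

\begin{lem}\label{lem:var}
The variance of $S_K/\sqrt K$ is finite and tends to $\tau$ as $K\to\infty$.
If $\Delta$ is strictly decreasing, then $\tau>0$.
\end{lem}
\begin{proof}
The $D_n$ are identically distributed, and they are orthogonal by lemma \ref{lem:key}.
Hence $\|M_K\|=\sqrt{K\tau}$, and the first claim follows from (\ref{eq:close}).

Suppose that $\tau=0$.
Then $D_1=0$ whichever value $b_1$ takes, so the numbers $h_b(T_1(b))$, $b\in B$, almost surely coincide.
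For $b\neq c$, the pair $(T_1(b),T_1(c))$ takes each of the values $(1,2)$ and $(1,3)$ with positive probability.
Thus $h_c(2)=h_b(1)=h_c(3)$, which contradicts (\ref{eq:h}) if $\Delta$ is strictly decreasing.
\end{proof}

\subsection{Explicit formulas and a numerical check}
This subsection records two by-products and is not used in section 4.
Both rely on the distribution of two ages.
For $b\neq c$ and $i<j$, with $s=1-w_b-w_c$ and $0^0=1$,
\begin{align}
\Pr[T_0(b)=i,\ T_0(c)=j]=w_bw_c\,s^{i-1}q_c^{j-i-1}.\label{eq:two}
\end{align}

\subsubsection{Finite $K$}
The exact variance, derived in section 3 of Ref.~\cite{HIU}, can also be found without the five cases.
Let $k\geq1$.
If $c$ occurs among $b_1,\dots,b_{k-1}$, these blocks determine $T_k(c)$.
Otherwise, which has probability $q_c^{k-1}$, the age $T_k(c)$ is $k$ if $b_0=c$ and $k+T_0(c)$ if not.
Therefore $\E[X_k\mid\F_0]$ is a constant plus $\sum_{c\neq b_0}w_cq_c^{k-1}\{g(k+T_0(c))-g(k)\}$, and
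\begin{align}
\Cov[X_0,X_k]=\sum_{b\neq c}w_bw_cq_c^{k-1}\,\E\bigl[\{g(T_0(b))-\mu\}\{g(k+T_0(c))-g(k)\}\bigr].
\end{align}
Here and below, $\sum_{b\neq c}$ runs over ordered pairs.
With (\ref{eq:age}) and (\ref{eq:two}), this determines $\Var[S_K]=K\Var[X_0]+2\sum_{k=1}^{K-1}(K-k)\Cov[X_0,X_k]$.

\subsubsection{The value of $\tau$ for Coron's score function}
For Coron's $g$ we have $u_b(1)\ln2=\sum_{j\geq1}q_b^j/j=-\ln w_b$.
Thus $\mu$ is the entropy of a block, as shown in Ref.~\cite{Coron}, and (\ref{eq:h}) gives
\begin{align*}
h_b(T_0(b))\ln2=-\ln w_b-R_b,\qquad R_b:=\int_0^1\frac{x^{T_0(b)-1}}{1-q_bx}\,dx.
\end{align*}
By (\ref{eq:age}) and (\ref{eq:two}), $\E[x^{T_0(b)-1}]=w_b/(1-q_bx)$ and, for $b\neq c$,
\begin{align*}
\E\bigl[x^{T_0(b)-1}y^{T_0(c)-1}\bigr]=\frac{w_bw_c}{1-sxy}\left(\frac{x}{1-q_bx}+\frac{y}{1-q_cy}\right).
\end{align*}
Hence $\E[R_b]=\int_0^1w_b(1-q_bx)^{-2}dx=1$.
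For the second moments we substitute $x=(1-\xi)/(1-q_b\xi)$, and likewise in the second variable.
This turns $dx/(1-q_bx)$ into $d\xi/(1-q_b\xi)$ on $[0,1]$ and $x/(1-q_bx)$ into $(1-\xi)/w_b$.
With $\mathrm{Li}_2(q)=\sum_{j\geq1}q^j/j^2$, we find
\begin{align*}
\E[R_b^2]&=\int_0^1\!\!\int_0^1\frac{d\xi\,d\eta}{1-q_b\xi\eta}=\frac{\mathrm{Li}_2(q_b)}{q_b},\\
J_{bc}:=1-\E[R_bR_c]&=\int_0^1\!\!\int_0^1\frac{w_bw_c\,\xi\eta\;d\xi\,d\eta}{w_c(1-\xi)+w_b(1-\eta)+w_bw_c\,\xi\eta}.
\end{align*}
We now square (\ref{eq:D}) and take expectations, using $\Var[I_0(b)]=w_bq_b$ and $\Cov[I_0(b),I_0(c)]=-w_bw_c$.
The result is
\begin{align}
\tau\,(\ln2)^2=\Var[\ln w_{b_0}]+\sum_bw_b\{\mathrm{Li}_2(q_b)-q_b\}+\sum_{b\neq c}w_bw_cJ_{bc}.\label{eq:tau}
\end{align}

For $L=4$ and $p=0.5$, the three terms are $0$, $0.464991$ and $0.028196$, so $\tau\simeq1.02650$.
Table 1 of Ref.~\cite{HIU} lists $K\Var[f]=1.027449$ for $K=20000$ and $1.026976$ for $K=40000$.
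Extrapolating these two values linearly in $1/K$ also gives $1.02650$.

\section{Normality of the reference distribution}
\subsection{The stationary case}
Let $v_n=\E[D_n^2\mid\F_{n-1}]$ and $\bar v_K=\frac1K\sum_{n=1}^Kv_n$.
By (\ref{eq:D}), $v_n$ is a fixed function of the ages at time $n$.
It satisfies $0\leq v_n\leq C^2$ and $\E[v_n]=\tau$.
The next lemma is a case of the ergodic theorem, but it is quickly proved directly.

\begin{lem}\label{lem:lln}
As $K\to\infty$, $\|\bar v_K-\tau\|\to0$.
\end{lem}
\begin{proof}
For $k\geq1$, let $v'$ equal $v_{n+k}$ if every element of $B$ occurs among $b_n,\dots,b_{n+k-1}$, and $0$ otherwise.
Then $v'$ is a function of these blocks and is independent of $v_n$.
Hence
\begin{align*}
|\Cov[v_n,v_{n+k}]|=\bigl|\E[(v_n-\tau)(v_{n+k}-v')]\bigr|\leq C^4\sum_bq_b^k.
\end{align*}
This is summable in $k$, so $\Var[\bar v_K]=\mathcal O(1/K)$.
\end{proof}

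\begin{thm}\label{thm:st}
As $K\to\infty$, $\frac1{\sqrt K}\sum_{n=1}^K(X_n-\mu)$ converges in distribution to $\mathcal N(0,\tau)$, and its variance converges to $\tau$.
\end{thm}
\begin{proof}
By lemma \ref{lem:var}, (\ref{eq:close}) and Slutsky's lemma, it suffices to show that $M_K/\sqrt K$ converges in distribution to $\mathcal N(0,\tau)$.
Fix $\lambda\in\mathbb R$, let $\theta=\lambda/\sqrt K$, and put
\begin{align*}
Z_n=\exp\Bigl(\mathrm i\theta M_n+\frac{\theta^2}{2}(v_1+\dots+v_n)\Bigr)\qquad(0\leq n\leq K).
\end{align*}
Then $Z_0=1$ and $|Z_n|\leq e^{\lambda^2C^2/2}$.
By lemma \ref{lem:key} and Taylor's formula for $e^{\mathrm i\theta D_n}$,
\begin{align*}
\E[Z_n\mid\F_{n-1}]=Z_{n-1}\,e^{\theta^2v_n/2}\Bigl(1-\frac{\theta^2v_n}{2}+\mathcal O(|\theta|^3)\Bigr)=Z_{n-1}+\mathcal O(K^{-3/2}),
\end{align*}
where the implied constants depend only on $\lambda$ and $C$.
Taking expectations and summing over $n$ gives $\E[Z_K]=1+\mathcal O(K^{-1/2})$.
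Since $e^{\mathrm i\theta M_K}=Z_Ke^{-\lambda^2\bar v_K/2}$, lemma \ref{lem:lln} gives
\begin{align*}
\Bigl|\E\bigl[e^{\mathrm i\theta M_K}\bigr]-e^{-\lambda^2\tau/2}\,\E[Z_K]\Bigr|\leq e^{\lambda^2C^2/2}\,\frac{\lambda^2}{2}\,\E|\bar v_K-\tau|\longrightarrow0.
\end{align*}
Thus $\E[e^{\mathrm i\lambda M_K/\sqrt K}]\to e^{-\lambda^2\tau/2}$ for every $\lambda$.
By L\'evy's continuity theorem, this convergence of characteristic functions implies convergence in distribution to $\mathcal N(0,\tau)$.
\end{proof}

\subsection{The nonstationary case}
A finite initial segment changes the whole sum by an amount whose norm is bounded independently of $K$.
Let $\rho=\max_bq_b<1$.

\begin{thm}\label{thm:nonst}
For all $Q\geq0$ and $K\geq1$,
\begin{align}
\Bigl\|\sum_{n=1}^K\bigl(X_n-X_n^{(Q)}\bigr)\Bigr\|\leq\Lambda\|A_1\|\,\frac{\rho^{(Q+1)/2}}{1-\sqrt\rho}<\infty.\label{eq:init}
\end{align}
In particular, the mean and the variance of $\frac1{\sqrt K}\sum_{n=1}^K(X_n-X_n^{(Q)})$ exist and tend to $0$ as $K\to\infty$.
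Theorem \ref{thm:st} remains true with $X_n^{(Q)}$ in place of $X_n$, whether $Q$ is fixed or varies with $K$.
\end{thm}
\begin{proof}
Write $x_+=\max\{x,0\}$.
By (\ref{eq:lip}), $|X_n-X_n^{(Q)}|\leq\Lambda(A_n-Q-n)_+$.
By (\ref{eq:age}), for every integer $m\geq0$,
\begin{align*}
\|(A_n-m)_+\|^2=\sum_bw_b\sum_{j=1}^\infty j^2w_bq_b^{m+j-1}\leq\rho^m\|A_1\|^2.
\end{align*}
Taking $m=Q+n$ and using the triangle inequality, we obtain (\ref{eq:init}).
After division by $\sqrt K$, the difference of the two sums therefore tends to $0$ in norm, uniformly in $Q$.
Together with theorem \ref{thm:st} and Slutsky's lemma, this gives the other claims.
\end{proof}

The proof in Ref.~\cite{HIU} cuts the distance off at $Q+n-1$ rather than $Q+n$.
That convention is covered by replacing $Q$ with $Q-1$.

\subsection{Application to the three tests}
For any $L\geq1$ and $p\in(0,1)$, take $B=\{0,1\}^L$, and let $w_b=p^r(1-p)^{L-r}$ when $b$ contains $r$ ones.
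Maurer's score function has $\Delta(i)=\log_2(1+1/i)$, and Coron's has $\Delta(i)=1/(i\ln2)$.
Both sequences are strictly decreasing and satisfy (\ref{eq:lip}) with $\Lambda=1/\ln2$.
By lemma \ref{lem:var} and theorems \ref{thm:st} and \ref{thm:nonst}, for each of the three tests and every $Q\in\{0,1,\dots,\infty\}$,
\begin{align}
\sqrt K\,(f-\mu)\longrightarrow\mathcal N(0,\tau)\ \text{ in distribution},\qquad K\Var[f]\longrightarrow\tau>0
\end{align}
as $K\to\infty$.

\section{Conclusion}
We reproved the theorem of Hikima, Iwasaki and Umeno from the identity (\ref{eq:key}).
Once the expected scores of the unfinished gaps are added, the centered sum of scores is a martingale with bounded increments, and its variance and normal limit follow by direct calculation.
The same proof covers every memoryless source on a finite alphabet and every score function with bounded increments, so other variants of Maurer's test in this class need no separate argument.

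\end{document}
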